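# Can a language model know the whole distribution of its own loss?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A language model can forecast the log loss that it will suffer on real text: it generates a response and scores it. Can this forecast be made correct, efficiently and without making the model worse? Agreement in the mean is known as entropy calibration. Agreement in distribution is the calibration notion of Kalai and Vempala [KV24], applied to whole responses. The usual way to achieve it, reweighting level sets, can take exponential time.

We show that every autoregressive model can be calibrated in this stronger sense in polynomial time, on any given list of overlapping groups of prompts, with no increase in log loss. We need no regression oracle and no assumption on the data. More generally, the joint law of the losses on $k$ segments of a response can be matched against a given family of Lipschitz tests in time $n^{O(k)}$, where $n$ is the problem size, and time $n^{\Omega(k)}$ is necessary. For fixed accuracy and vocabulary, we also remove entropy drift at all positions at once. The proofs build on the connection between loss prediction and multicalibration found in [GGK+25].

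## 1 Introduction

The likelihood that a language model assigns to a text has many uses besides training. Several of them compare the model's loss on real text with its loss on text that it wrote itself:

1. **Long generations.** The entropy of generated text drifts upward with length, while the loss on real text does not. The drift comes with a decline in quality [BCK+20, CVL25].
2. **Hallucination.** Lower bounds on hallucination apply to models whose own likelihood is distributed similarly on real and generated outputs [KV24, KNVZ25].
3. **Detection.** Simple detectors of generated text exploit differences between these two distributions [GSR19].

Suppose that we are given a model and samples of real text, and wish to remove the discrepancy. The uniform distribution has no discrepancy at all, so we insist that the log loss must not increase.

Braverman et al. [BCK+20] match the two means with a procedure that sums over all responses. Cao, Valiant and Liang [CVL25] ask for polynomial time, and achieve it given a regression oracle for future entropy. They also point out that a model free of drift should match the means at every step, though their theorem is stated for the sum over steps. For the distributional notion of [KV24], we know of no efficient algorithm, with or without such an oracle.

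An example shows the difficulty. Let the model be uniform, except that each prompt has one secret first half after which the model is nearly deterministic. Let real text always take the secret route. Reweighting the level sets of the likelihood moves all the mass to the secret, and finding the secret takes exponentially many calls to the model.

### 1.1 Our contributions

We answer the following question.

> *How much of its own loss can a language model be made to know in polynomial time, at no cost in log loss?*

**The whole distribution.** The law of the total loss can be matched on every group in a given list, in time polynomial in all parameters (Corollaries 4.2 and 4.3). The result is again an autoregressive model, with deterministic next-token probabilities.

**Joint laws, with the optimal order of exponent.** Cut the response into $k$ blocks. We match the joint law of the $k$ losses against any finite family of Lipschitz tests, which may depend on the prompt, in time $n^{O(k)}$ (Theorem 4.1). The comparison is with free-running generation, so it accounts for errors that accumulate across blocks. Even a single test can require time $n^{\Omega(k)}$ (Theorem 6.1).

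**Every position at once.** For fixed accuracy, vocabulary and test parameters, we match both the law and the mean of the token loss at all positions, in polynomial time (Theorem 5.1). Here the exponent depends on the fixed quantities. We do not know whether that dependence can be removed.

**Loss predictions that fulfil themselves.** Gollakota et al. [GGK+25] show that a loss predictor which beats a classifier's estimate of its own loss yields a multicalibration witness, and hence a better classifier. For sequences, repeating this correction leads to exponentially large weights. We therefore cap the weights, which leaves some probability unassigned. We then fit a loss predictor for the real text that the capped model fails to cover. The unassigned probability goes to *filler* text, built to incur the predicted losses. If the fit fails, we obtain a witness that can be corrected without breaking the cap. One further test guarantees that the reweighting pays for the filler.

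### 1.2 Takeaways from our results

**Calibration is compatible with efficiency.** The calibration hypothesis in hallucination bounds is motivated by the fact that correcting miscalibration lowers the log loss [KNVZ25]. At the level of strings, every polynomial-time model indeed has a calibrated polynomial-time counterpart whose log loss is no larger. We make no claim about calibration over semantic facts, where [KV24] apply their definition.

**Calibration does not certify quality.** Our filler is meaningless text, and our polynomials are large, so the constructions are not practical decoders. They show that calibration together with good log loss cannot by itself serve as evidence of good generations.

**Organization.** Section 2 gives definitions and Section 3 collects tools. Section 4 proves the main theorem. Section 5 treats individual positions and Section 6 proves the lower bound. Section 7 discusses related work. The appendices contain deferred proofs.

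## 2 Loss profiles and calibration

Let $\Sigma$ be a vocabulary of size $V\ge2$. Let $\mathcal D$ be a distribution on pairs $(x,y)$ of a prompt and a response $y\in\Sigma^T$. A *model* $q$ is a deterministic procedure that maps a prompt and a prefix to a positive next-token distribution. Its log loss is
$$\mathcal L(q)=\mathbb E_{\mathcal D}[-\log q(y\mid x)].$$
Logarithms are natural, and we do not divide by $T$. As in [DKR+21], the simulated distribution $\mathcal D(q)$ draws $x$ from $\mathcal D$ and then $y\sim q(\cdot\mid x)$.

We have samples from $\mathcal D$ and black-box access to a base model $p$. The size parameter $n$ bounds the prompt length, $T$, $V$, and every value of $-\log p(y\mid x)$. A call to $p$, an evaluation of a test or group, and an operation on real numbers each count as one step. Training is randomized, but all seeds are fixed when it ends. Throughout, $\epsilon,\delta\in(0,1/2]$.

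**Definition 2.1 (Loss profile).** Split responses at fixed positions into $k$ consecutive nonempty blocks, $y=(y_1,\dots,y_k)$. Block $j$ has $N_j$ possible values and context $c_j=(x,y_{<j})$. The loss profile is
$$\ell^q(x,y)=\big(-\log q(y_j\mid c_j)\big)_{j\le k}.$$

**Definition 2.2 (Tests).** A test is a function $f(x,z)\in[-1,1]$ of a prompt and a vector $z\in[0,\infty)^k$. Its gap is
$$\mathsf{gap}(f,q)=\mathbb E_{\mathcal D}f(x,\ell^q(x,y))-\mathbb E_{\mathcal D(q)}f(x,\ell^q(x,y)).$$
For $\lambda\ge1$, we call $f$ $\lambda$-Lipschitz if it is $\lambda$-Lipschitz in each coordinate of $z$.

The second expectation is the model's own estimate of the first. With $k=1$ and the unbounded function $f(x,z)=z$, it is the average of the self-entropy predictor of [GGK+25], and the gap is the signed entropy calibration error.

**Definition 2.3 (Generative calibration error).** Let $k=1$. For a group $G$ of prompts and a bin width $\Delta\in(0,1]$, let $E_i$ be the event that $x\in G$ and $\ell^q(x,y)\in[i\Delta,(i+1)\Delta)$. Set
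$$\mathsf{GCE}_\Delta(q,G)=\tfrac12\sum_{i\ge0}\Big|\Pr_{\mathcal D}[E_i]-\Pr_{\mathcal D(q)}[E_i]\Big|.$$

With a single prompt, this is the notion of [KV24] with bins of fixed logarithmic width. Allowing overlapping groups gives its multicalibration analogue [HKRR18].

## 3 From a wrong self-estimate to a better model

We start with two standard facts about sampling.

**Claim 3.1.** Let $g(u,\xi)\in[-K,K]$, where $u$ is a prompt with a prefix and $\xi$ is a random seed. Store $\mathrm{poly}(n,K,1/\sigma,\log(1/\delta))$ independent seeds. With probability $1-\delta$, the average of $g(u,\cdot)$ over these seeds is within $\sigma$ of $\mathbb E_\xi g(u,\xi)$ for every $u$.

*Proof.* Apply Hoeffding's inequality and a union bound over the $e^{O(n^2)}$ values of $u$. ∎

We always draw fresh seeds after the function to be estimated has been fixed. Each estimate is then a deterministic function that is accurate on all inputs.

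**Claim 3.2.** Let $b$ be a model for one block, and let $Q(y\mid c)=w(c,y)b(y\mid c)+\phi(y\mid c)$. Suppose that $w\in[1/K,K]$, that $\phi\ge0$, and that the $\phi$-mass of every prefix can be computed. With probability $1-\delta$, we can build a model whose probabilities are all within a factor $e^{\pm\sigma}$ of the normalization of $Q$. Each token needs $\mathrm{poly}(n,K,1/\sigma,\log(1/\delta))$ evaluations of $w$, of $b$ and of prefix masses of $\phi$.

*Proof.* The mass of a prefix $u$ is $Q(u)=b(u)\,\mathbb E_b[w\mid u]+\phi(u)$. Claim 3.1 estimates it within a factor $e^{\pm\sigma/(2T)}$. Choose each token in proportion to the estimated mass of the extended prefix. Every conditional probability is then correct within a factor $e^{\pm\sigma/T}$. ∎

The next lemma is a sequence version of the implication in [GGK+25]: a test that refutes the model's self-estimate also improves the model. The calculation is the usual one for exponential tilting (compare [BCK+20]).

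**Lemma 3.3.** Let $f$ be any test with $\mathsf{gap}(f,p)\ge\beta$, where $\beta\in(0,1]$. The distribution proportional to $p(y\mid x)e^{\beta f(x,\ell^p(x,y))}$ has log loss at most $\mathcal L(p)-\beta^2/2$. With high probability, we can build a model with log loss at most $\mathcal L(p)-\beta^2/4$ that makes polynomially many calls to $p$ per token. The loss of no response rises by more than $3$.

*Proof.* By Hoeffding's lemma, the logarithm of the normalizer at $x$ is at most $\beta\,\mathbb E_{p(\cdot\mid x)}f+\beta^2/2$. So the log loss falls by at least $\beta\,\mathsf{gap}(f,p)-\beta^2/2$. Now apply Claim 3.2 with $\sigma=\beta^2/4$. The loss of each response changes by at most $2\beta+\sigma$. ∎

Self-estimates of Lipschitz tests are stable under small changes in the probabilities.

**Claim 3.4.** Let $\varphi:[0,\infty)\to[-1,1]$ be $\lambda$-Lipschitz. Then $t\mapsto t\varphi(-\log t)$, extended by $0$ at $0$, is $2\lambda$-Lipschitz on $[0,1]$.

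*Proof.* The function is continuous, and it is locally Lipschitz on $(0,1]$. Its derivative is $\varphi(-\log t)-\varphi'(-\log t)$ almost everywhere. ∎

Finally, we need to manufacture text whose losses score well on a given test. A *plan* at block $j$ is a pair $(\theta,r)$. Here $\theta$ is the probability to be given to a string in block $j$, and $r$ is a model for the later blocks. For a function $F$ of the losses in blocks $j,\dots,k$, the *value* of the plan is $\mathbb E_{y\sim r}F(-\log\theta,\ell^r(y))$.

**Lemma 3.5.** Let $F$ be $\lambda$-Lipschitz with values in $[-1,1]$, let $I\subseteq[1/N_j,1]$ be a nonempty closed interval, and let $\tau\in(0,1/2]$. We can deterministically find a plan with $\theta\in I$ whose value is within $\tau$ of the supremum over all such plans. Finding $\theta$ and running $r$ take time $(n\lambda/\tau)^{O(k)}$. The loss of $r$ in block $i$ never exceeds $\log N_i+O(\log(k\lambda/\tau))$. The same holds if $\theta$ and the first argument of $F$ are omitted.

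The proof is a dynamic program and appears in Appendix A.

## 4 Calibrating the loss profile

**Theorem 4.1.** Let $\mathcal F$ be a finite family of $\lambda$-Lipschitz tests on $k$ blocks, and put $P=n\lambda\log(2|\mathcal F|)/(\epsilon\delta)$. There is an algorithm that uses $P^{O(1)}$ samples and, with probability at least $1-\delta$, outputs a model $q$ with
$$\max_{f\in\mathcal F}|\mathsf{gap}(f,q)|\le\epsilon\qquad\text{and}\qquad\mathcal L(q)\le\mathcal L(p).$$
Training, and each next-token evaluation of $q$, take time $|\mathcal F|^2P^{O(k)}$. Every block loss of $q$ is at most $n^2+O(\log P)$.

Appendix B derives the following consequences for a finite family $\mathcal G$ of groups of prompts. We write $W_1$ for the Wasserstein distance under the $\ell_1$ norm.

**Corollary 4.2.** For each fixed $k$, we can find with probability $1-\delta$ a model $q$ such that $\mathcal L(q)\le\mathcal L(p)$ and, for every $G\in\mathcal G$,
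$$\Pr[x\in G]\cdot W_1\big(\mathrm{Law}_{\mathcal D}(\ell^q\mid x\in G),\ \mathrm{Law}_{\mathcal D(q)}(\ell^q\mid x\in G)\big)\le\epsilon.$$
Training and evaluation take time $\mathrm{poly}(n,|\mathcal G|,1/\epsilon,1/\delta)$.

**Corollary 4.3.** Suppose $V^T\ge8|\mathcal G|/(\epsilon\delta)$. We can find with probability $1-\delta$ a model $q$ such that $\mathcal L(q)\le\mathcal L(p)$ and $\mathsf{GCE}_\Delta(q,G)\le\epsilon$ for every $G\in\mathcal G$. Training and evaluation take time $\mathrm{poly}(n,|\mathcal G|,1/\Delta,1/\epsilon,1/\delta)$.

We first prove Theorem 4.1 with the weaker conclusion $\mathcal L(q)\le\mathcal L(p)+\epsilon$. Lemma 3.3 will then remove the slack.

Close $\mathcal F$ under negation and set $\alpha=\epsilon/(6k)$. We use Hedge [FS97] with the tests as experts. For some $S=O(\log(2|\mathcal F|)/\alpha^2)$ and any $S$ rounds of gains in $[-3,3]$, its average gain is at least that of the best expert minus $\alpha$. For a sufficiently large absolute constant $C_0$, set
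$$\tau=P^{-C_0},\qquad\rho=\tau/S,\qquad M=2/\tau^2,\qquad W=M/\rho.$$

### 4.1 Capped reweighting

Fix a block and drop its index. Expectations over a context $c$ and a block $y$ refer to real data. Put
$$b(y\mid c)=(1-\tau)p(y\mid c)+\tau/N,\qquad I=[1/(\tau N),\,\rho].$$
Call $y$ *light* at $c$ if $Mb(y\mid c)\le\rho$. Call the block *short* if $I$ is empty. A short block has fewer than $S/\tau^2$ strings, and none of them is light.

A *core* is a function $a(y\mid c)$ such that
$$\sum_y a(y\mid c)\le1,\qquad a\ge\tau b/3,\qquad a\le Mb\ \text{ on light strings}.$$
In a short block we require the sum to equal $1$. The unassigned mass is $m(c)=1-\sum_ya(y\mid c)$. Strings that are not light have $b>1/W$, so $a\le Wb$ everywhere. Sums weighted by $a$ can therefore be estimated by sampling from $b$.

A light string is *saturated* if $a\ge Mb/2$. Since $b\ge\tau/N$,
$$y\text{ saturated at }c\quad\Longrightarrow\quad a(y\mid c)\in I.\tag{1}$$

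For a function $h(c,y)$, define its correlation with the residual of the core by
$$\mathsf{res}(h)=\mathbb E\Big[h(c,y)-\sum_{y'}a(y'\mid c)h(c,y')\Big].$$
Let $h_0=(1-\log(a/b))_+$. Call $h$ *allowed* if either $h=h_0$, or $|h|\le3$ and $h\le0$ on all saturated strings.

To *update* the core with $h$, put $\eta=\alpha/18$ and form
$$a'=\max(ae^{\eta h},\tau b),\qquad Z(c)=\sum_y a'(y\mid c).$$
In a short block, divide $a'$ by $Z(c)$. Otherwise divide it by $\max(1,\tilde Z(c))$, where Claim 3.1 supplies an estimate $\tilde Z\in[Z,Z+\tau]$.

**Lemma 4.4.** An update with an allowed $h$ produces a core. Starting from $a=b$, at most $40(1+\log W)/\alpha^2$ successive updates can be made with allowed functions satisfying $\mathsf{res}(h)\ge\alpha$.

*Proof.* We first show that, at every context,
$$\sum_y ah\le3\qquad\text{and}\qquad\sum_y a\,(e^{\eta h}-1-\eta h)\le9\eta^2.\tag{2}$$
When $|h|\le3$, use $e^u-1-u\le u^2$ for $|u|\le1$. When $h=h_0$, we have $a=be^{1-h}$ wherever $h>0$. Hence $ah\le b$, and each term of the second sum is at most $\frac e2\,b\eta^2h^2e^{-h/2}\le3b\eta^2$.

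By (2), the divisor is at most $3$, so the lower bound $\tau b/3$ is preserved. The constraint on the total mass holds by construction.

For the cap, consider a light string. If $h=h_0$, then $ae^{\eta h}\le\max(a,eb)\le Mb$. For the other allowed functions, a saturated string does not gain weight, and an unsaturated one gains a factor of at most $e^{3\eta}<2$. The divisor is at least $1$ whenever light strings exist. So the result is a core.

Now consider the potential
$$\Phi(a)=\mathbb E\log\frac{a(y\mid c)}{b(y\mid c)}-\mathbb E\sum_{y'}a(y'\mid c).$$
It starts at $-1$ and never exceeds $\log W$. By (2),
$$\Phi(a')-\Phi(a)\ge\eta\alpha-9\eta^2-\tau=\alpha^2/36-\tau.$$
Dividing by $d$ changes the contribution of a context by $Z(1-1/d)-\log d$. This is zero if $d=1$. For the other possible divisors it is at least $d-1-\log d-\tau\ge-\tau$. Each update therefore gains at least $\alpha^2/36-2\tau\ge\alpha^2/40$. ∎

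### 4.2 The algorithm

Start with $a_j=b_j$ in every block, and write $\hat\ell_j=-\log a_j(y_j\mid c_j)$ for the *core losses*.

A *pass* visits $j=k,k-1,\dots,1$. At block $j$ it builds a model $q_{\ge j}$ for blocks $j,\dots,k$, defined at every context. The model $q_{>j}$ for the later blocks is already available, and is empty when $j=k$. Whenever a core is updated, we abandon the pass and start a new one. An update keeps referring to the cores and models that existed when it was made.

At block $j$ we perform three steps.

**Step 1: check the log loss.** Estimate $\mathsf{res}(h_0)$ within $\alpha$. If the estimate exceeds $2\alpha$, update with $h_0$.

**Step 2: fit a loss predictor.** For a test $f$, let
$$g_f(c,y)=\mathbb E\,f(x,\hat\ell_{<j},\hat\ell_j,\ell_{>j}),$$
where the later blocks are drawn from $q_{>j}(\cdot\mid c,y)$ and scored by that model. Run Hedge for rounds $s=1,\dots,S$, as follows.

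1. Let $F_s$ be the current convex combination of tests.
2. At each context $c$, let $(\theta_s(c),r_s(c))$ be the plan given by Lemma 3.5 for the function $F_s(x,\hat\ell_{<j},\cdot)$ and the interval $I$. Let $v_{f,s}(c)$ be the value of this plan under $f(x,\hat\ell_{<j},\cdot)$. In a short block, put $v_{f,s}=0$.
3. For every $f\in\mathcal F$, estimate
$$D_s(f)=\mathsf{res}(g_f-v_{f,s})=\mathbb E\Big[g_f(c,y)-\sum_{y'}a(y'\mid c)g_f(c,y')-m(c)v_{f,s}(c)\Big]$$
within $\alpha$. These estimates are the gains given to Hedge.
4. If the estimated gain of $F_s$ exceeds $3\alpha$, update the core with $h=\tilde g-\tilde v-3\tau$. Here $\tilde g$ and $\tilde v$ estimate $g_{F_s}$ and $v_{F_s,s}$ uniformly within $\tau$.

**Step 3: add filler.** In a short block, put $\phi=0$ and $U(c)=\emptyset$. Otherwise obtain a nonnegative estimate $\tilde m\in[m-\tau,m]$, and let
$$\nu_s(c)=\Big\lfloor\frac{\tilde m(c)}{S\,\theta_s(c)}\Big\rfloor.$$
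Arrange the $N$ strings on a cycle in lexicographic order, and draw one uniform starting point for all contexts. From that point lay out consecutive intervals $U_s(c)$ of sizes $\nu_s(c)$. Since $\theta_s\ge1/(\tau N)$, their total size is at most $\tau N$, so they are disjoint. Let $U(c)$ be their union. Put $\phi=\theta_s(c)$ on $U_s(c)$ and $\phi=0$ elsewhere.

Apply Claim 3.2 to $a+\phi$ with $\sigma=\tau$, and call the result $q_j$. Prefix masses of $\phi$ are computed by intersecting intervals. The model $q_{\ge j}$ first draws $y\sim q_j(\cdot\mid c)$. It continues with $r_s(c)$ if $y\in U_s(c)$, and with $q_{>j}(\cdot\mid c,y)$ if $y\notin U(c)$.

When a pass finishes, output $q=q_{\ge1}$.

### 4.3 Analysis

The main point is that a failure in Step 2 can be corrected within the cap.

**Lemma 4.5.** If all estimates are accurate, the algorithm makes at most $R=40k(1+\log W)/\alpha^2$ updates.

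*Proof.* An update in Step 1 meets the conditions of Lemma 4.4. Consider an update in Step 2, and let $y$ be saturated at $c$. By (1), the pair $(a(y\mid c),\,q_{>j}(\cdot\mid c,y))$ is one of the plans over which Lemma 3.5 optimizes. Its value is $g_{F_s}(c,y)$. Hence $g_{F_s}(c,y)\le v_{F_s,s}(c)+\tau$, which gives $h(c,y)\le0$.

Moreover, $h$ is everywhere within $5\tau$ of $g_{F_s}-v_{F_s,s}$. So $|h|\le3$, and
$$\mathsf{res}(h)\ge D_s(F_s)-10\tau\ge2\alpha-10\tau\ge\alpha.$$
Now apply Lemma 4.4 to each block. ∎

We abort if the number of updates exceeds $R$. There are $P^{O(1)}$ batches of estimates, and each estimate is a mean of variables bounded by $P^{O(1)}$. So $P^{O(1)}$ fresh samples and seeds make all of them accurate with probability $1-\delta/2$.

For each execution of Step 3, define the overlap
$$\omega=\Pr[y\in U(c)]+\mathbb E\sum_{y'\in U(c)}a(y'\mid c).$$
Condition on everything before the starting point is drawn. Each string lies in $U(c)$ with probability at most $\tau$, so $\omega$ has expectation at most $2\tau$. By Markov's inequality, all executions have $\omega\le\sqrt\tau$, except with probability $2\sqrt\tau\,k(R+1)\le\delta/2$.

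Assume from now on that both events hold, and consider the completed pass. In a block that is not short, the rounding in Step 3 gives
$$\sum_s|\nu_s\theta_s-m/S|\le\tau+S\rho=2\tau.\tag{3}$$
So in every block, $a+\phi$ has total mass in $[1-2\tau,1]$. Consequently,
$$\Big|\log\frac{q_j}{a+\phi}\Big|\le4\tau\qquad\text{and}\qquad\|q_j-(a+\phi)\|_1\le5\tau.\tag{4}$$

**Lemma 4.6.** Every $f\in\mathcal F$ has $|\mathsf{gap}(f,q)|\le\epsilon$.

*Proof.* We use a hybrid argument. Let $A_j$ be the expectation of $f$ when the first $j$ blocks are real and scored by their cores, while the rest are drawn from $q_{>j}$ and scored by it. Then $A_0=\mathbb E_{\mathcal D(q)}f(x,\ell^q)$. In the notation of block $j$, we have $A_j=\mathbb E\,g_f(c,y)$.

Fix a real context $c$ at block $j$. For each string $y$, let $\varphi_y(z)$ be the expectation of $f(x,\hat\ell_{<j},z,\ell_{>j})$ under the continuation that $q_{\ge j}$ uses after $y$. Each $\varphi_y$ is $\lambda$-Lipschitz, and
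$$A_{j-1}=\mathbb E\sum_y q_j(y\mid c)\,\varphi_y\big(-\log q_j(y\mid c)\big).$$
Replace $q_j(y\mid c)$ by $a(y\mid c)$ outside $U(c)$, and by $\theta_s(c)$ on $U_s(c)$. By Claim 3.4 and (4), this changes the expression by at most $2\lambda(5\tau+\sqrt\tau)$. The result is
$$\mathbb E\Big[\sum_{y\notin U(c)}a(y\mid c)g_f(c,y)+\sum_s\nu_s\theta_sv_{f,s}(c)\Big],$$
where the second sum is absent in a short block. Restore the omitted terms of the first sum, at a cost of $\sqrt\tau$, and apply (3). This gives
$$A_j-A_{j-1}=\frac1S\sum_sD_s(f)\pm O(\lambda\sqrt\tau).$$

No round triggered an update, so Hedge gained at most $3\alpha$ in each round. Its regret and the estimation error each add at most $\alpha$. Hence $\frac1S\sum_sD_s(f)\le5\alpha$. The same holds for $-f$, so
$$|A_k-A_0|\le5k\alpha+O(k\lambda\sqrt\tau).$$

Finally, a real response avoids all $k$ filler sets with probability at least $1-k\sqrt\tau$. In that case, (4) shows that each of its losses under $q$ is within $4\tau$ of the core loss. Thus $\mathbb E_{\mathcal D}f(x,\ell^q)$ is within $O(k\lambda\sqrt\tau)$ of $A_k$. Since $5k\alpha=5\epsilon/6$, the lemma follows for large $C_0$. ∎

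**Lemma 4.7.** Every block loss of $q$ is at most $\Lambda=n^2+O(\log P)$, and $\mathcal L(q)\le\mathcal L(p)+\epsilon$.

*Proof.* The first statement follows from Lemma 3.5 and the bound $q_j\ge e^{-4\tau}\tau^2/(3N_j)$.

Step 1 was passed, so $\mathsf{res}(h_0)\le3\alpha$ in each block. We saw in Lemma 4.4 that $ah_0\le b$. Therefore $\mathbb E\,h_0\le1+3\alpha$, and
$$\mathbb E\log(a/b)\ge1-\mathbb E\,h_0\ge-3\alpha.$$
This holds however much mass the core leaves unassigned. Since $b\ge(1-\tau)p$, we obtain
$$\sum_j\mathbb E\,\hat\ell_j\le\mathcal L(p)+3k\alpha+2k\tau.$$
Passing from core losses to actual losses adds at most $4k\tau$ on responses that avoid the filler sets. The other responses contribute at most $k\sqrt\tau\cdot k\Lambda$. Since $3k\alpha=\epsilon/2$, the lemma follows for large $C_0$. ∎

**Lemma 4.8.** Training and evaluation take time $|\mathcal F|^2P^{O(k)}$.

*Proof.* We arrange the computation so that its recursion depth is $k$ rather than $R$. Number the versions of the cores by the total number of updates made so far. The *record* of a prefix up to version $i$ lists the core values of all its blocks in versions $0,\dots,i$. Let $C_j$ bound, over all $i$, the time needed to extend the record of a context $c_j$ by one block $y_j$.

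To perform the extension, collect $y_j$ and every string used at $c_j$ in a normalization up to version $i$. These $P^{O(1)}$ strings depend only on $b_j$ and the stored seeds. Process the updates in order, for all of these strings together.

Evaluating the function $h$ of an update needs earlier record entries, which are now available. It also needs a plan and $P^{O(1)}$ rollouts of a model $q_{>j}$ built from the preceding version. By Claim 3.2, each rollout needs $P^{O(1)}$ plan computations and record extensions, all in blocks after $j$. Hence
$$C_j\le P^{O(1)}\Big(\max_{j'>j}C_{j'}+|\mathcal F|P^{O(k)}\Big),$$
which gives $C_j\le|\mathcal F|P^{O(k)}$. One token of $q$ needs $P^{O(1)}$ extensions and plan computations. Training needs $|\mathcal F|P^{O(1)}$ of them. ∎

*Proof of Theorem 4.1.* Estimate all gaps of $p$ within $\epsilon/4$. If every estimate is at most $3\epsilon/4$ in absolute value, return $p$. Otherwise we have found a test with gap at least $\epsilon/2$. Lemma 3.3 then gives a model $p'$ with $\mathcal L(p')\le\mathcal L(p)-\epsilon^2/16$. Run the algorithm above on $p'$ with accuracy $\epsilon^2/16$, dividing the failure probability among the stages. Lemmas 4.5–4.8 give the result. ∎

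## 5 Calibrating every position

Now let each token be its own block, with loss $\ell_t$. For a function $f(x,z)$ of a single loss, let $\mathsf{gap}_t(f,q)$ be its gap when applied to $\ell_t$. For the identity $\mathrm{id}(x,z)=z$, this is the log loss at step $t$ minus the entropy of generation at step $t$.

**Theorem 5.1.** Let $\mathcal F$ be a family of $\lambda$-Lipschitz tests of a single loss, and regard $V,\lambda,|\mathcal F|,\epsilon,\delta$ as constants. With probability $1-\delta$, we can find a model $q$ with $\mathcal L(q)\le\mathcal L(p)$ and
$$|\mathsf{gap}_t(f,q)|\le\epsilon\qquad\text{for all }t\le T\text{ and }f\in\mathcal F\cup\{\mathrm{id}\}.$$
Training and evaluation take time $n^{O(1)}$.

The proof uses the *blind spots* of [GGK+25], which are predictions at which the loss does not depend on the outcome. For log loss, the uniform prediction is a blind spot. While staying close to it, a model can watermark its output without any Lipschitz test of a token loss noticing. Afterwards it can tell its own text from real text.

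We first reduce the identity to a bounded test. Let $\alpha$ be a small constant, and put $\gamma=\alpha/8$ and $\Lambda=\log(V/\gamma)$. Add $\min(z,\Lambda)/\Lambda$ to $\mathcal F$ and close under negation. Define $\mathsf{tail}_t(q)=\mathbb E_{\mathcal D}(\ell_t-\Lambda)_+$. The corresponding expectation under $\mathcal D(q)$ is at most $Ve^{-\Lambda}=\gamma$, so
$$|\mathsf{gap}_t(\mathrm{id},q)|\le\Lambda\max_{f\in\mathcal F}|\mathsf{gap}_t(f,q)|+\mathsf{tail}_t(q)+\gamma.\tag{5}$$
Mixing the prediction at position $t$ with weight $\gamma$ of the uniform distribution makes its loss at most $\min(\ell_t+2\gamma,\Lambda)$. If the tail is at least $\alpha/2$, this *tail correction* lowers the log loss by at least $\alpha/4$.

**Lemma 5.2.** Theorem 5.1 holds with the weaker conclusion $\mathcal L(q)\le\mathcal L(p)+C$, for a constant $C$ independent of $n$.

*Proof.* **Training at one position.** Start with the next-token predictor $a_t=p(\cdot\mid c_t)$. Estimate its tail within $\alpha/4$. If the estimate exceeds $3\alpha/4$, make a tail correction and restart.

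Otherwise run Hedge for $S$ rounds, where $S=V^{T_1}$ is a constant large enough to give average regret $\alpha$. In round $s$, let $F_s$ be the current combination of tests. Lemma 3.5 gives a distribution $r_{t,s}(\cdot\mid x)$ on tokens that maximizes its own estimate of $F_s(x,\cdot)$ within $\alpha$. The gains are estimates, within $\alpha$, of
$$D_s(f)=\mathbb E_{\mathcal D}f\big(x,-\log a_t(y_t\mid c_t)\big)-\mathbb E_x\,\mathbb E_{u\sim r_{t,s}}f\big(x,-\log r_{t,s}(u\mid x)\big).$$

Suppose the estimated gain of $F_s$ exceeds $3\alpha$. The distribution $a_t(\cdot\mid c_t)$ was a candidate in the maximization. So $F_s$ has gap at least $\alpha$ for $a_t$, viewed as a one-token model on real contexts. Apply the exact tilt of Lemma 3.3 and restart.

Each restart lowers the loss at position $t$ by at least $\alpha^2/2$. There are therefore $O(n)$ restarts, and all losses stay $O(n)$, so the estimates take polynomial time. At the end, the tail of $a_t$ is at most $\alpha$, and $|\frac1S\sum_sD_s(f)|\le5\alpha$ for every $f\in\mathcal F$.

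**The model.** Put $\beta=\alpha/(\lambda V)$ and $T_0=\lceil8\beta^{-2}\log(2/(\alpha\delta))\rceil$. Draw a uniform key $\zeta\in\Sigma^{T_0}$. At each position $t\le T_0$, mix the uniform distribution with weight $\beta$ on $\zeta_t$. Predict uniformly at the next $T_1$ positions, and read these tokens as an index $s\in[S]$. If the response ends before this point, there is nothing more to define.

Call a response *marked* if its first $T_0$ tokens agree with the key in at least a $1/V+\beta/4$ fraction of places. On an unmarked response, continue with the model $a$ given by the predictors $a_t$. On a marked response, continue with the sequence-level mixture
$$(1-\kappa)r_s+\kappa a,\qquad\text{where } r_s=\prod_t r_{t,s}(\cdot\mid x)\text{ and }\kappa=\alpha^2/(2\lambda).$$
In either case the continuation has probability at least $\kappa$ times its probability under $a$. So we may take $C=(T_0+T_1)(1+\log V)+\log(1/\kappa)$.

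**Calibration.** In the first $T_0+T_1$ positions, every loss is within $\alpha/\lambda$ of $\log V$. All gaps there are at most $2\alpha$.

By Hoeffding's inequality, generated text is marked with probability at least $1-\alpha$. Any fixed response is marked with probability at most $\alpha\delta/2$ over the key. So with probability $1-\delta/2$, the key marks at most an $\alpha$ fraction of real text.

Fix a later position $t$. On real text, the expectation of $f$ is within $2\alpha$ of the first term of $D_s(f)$.

On generated text, $s$ is uniform and independent of the prompt and the mark. A marked continuation comes from $r_s$ with probability $1-\kappa$. Let $X_t$ be the likelihood ratio of $a$ to $r_s$ on the continuation through position $t$. Under $r_s$ it has mean $1$, so $X_{t-1},X_t\le1/\alpha$ with probability at least $1-2\alpha$. The loss of the mixture then differs from that of $r_s$ by
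$$\Big|\log\frac{1-\kappa+\kappa X_t}{1-\kappa+\kappa X_{t-1}}\Big|\le\frac{2\kappa}{\alpha}=\frac\alpha\lambda.$$
Hence $\mathsf{gap}_t(f,q)=\frac1S\sum_sD_s(f)\pm O(\alpha)$, which is $O(\alpha)$ for every $f\in\mathcal F$.

On marked real text, a token loss is at most the larger of its losses under $a_t$ and $r_{t,s}$. The loss bound in Lemma 3.5 therefore gives $\mathsf{tail}_t(q)=O(\alpha\log(V\lambda/\alpha))$. By (5), a sufficiently small $\alpha$ makes every gap at most $\epsilon$. ∎

*Proof of Theorem 5.1.* Estimate within $\alpha/4$ all tails of the current model and all gaps of tests in $\mathcal F$, at every position. If no estimate exceeds $3\alpha/4$, stop. By (5), the current model satisfies the theorem.

Otherwise Lemma 3.3 or a tail correction lowers the log loss by at least $\alpha^2/16$, and multiplies the evaluation time by a polynomial. Repeat. If we have not stopped after $\lceil16C/\alpha^2\rceil$ corrections, we have saved $C$ in log loss, and we apply Lemma 5.2. The number of rounds is constant, so the total time is polynomial. ∎

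## 6 The exponent must grow with the number of blocks

The next result shows that the exponent in Theorem 4.1 is optimal up to a constant factor. It also shows that Theorem 5.1 cannot extend to arbitrary tests of many positions jointly.

**Theorem 6.1.** Let $T$ be sufficiently large and $1\le k\le T^{1/4}$. Split binary responses into $k$ blocks, each of length at least $\lfloor T/k\rfloor$. There are a model $p$ with $n=T$ and a family of pairs $(\mathcal D,f)$, with each $f$ 1-Lipschitz, for which the following holds.

Suppose an algorithm uses at most $Q\ge1$ samples and evaluations of $f$ in total, and outputs a model $q$ that evaluates $f$ at most $Q$ times per response. Suppose that on every pair, with probability at least $1/2$,
$$|\mathsf{gap}(f,q)|\le1/4\qquad\text{and}\qquad\mathcal L(q)\le\mathcal L(p)+T^{1/4}.$$
Then $Q\ge(T^{1/4}/2)^k/12$.

*Proof.* **The instance.** Choose $K=2^d\in(T^{1/4}/2,\,T^{1/4}]$ and $B=\lfloor\sqrt T\rfloor$. A block of *type* $i\in\{0,\dots,K-1\}$ consists of the $d$-bit encoding of $i$, then $iB$ uniform bits, then zeros. It fits because $d+(K-1)B\le KB\le\lfloor T/k\rfloor$.

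Let $p$ be an equal mixture of the uniform distribution and the distribution that chooses the $k$ types independently and uniformly. Prompts are uniform in $\{0,1\}^T$. Each prompt has a secret $\sigma(x)\in\{0,\dots,K-1\}^k$, which gives the types of its real response. The test is
$$f(x,z)=\Big(1-\frac4B\big\|z-(B\log2)\,\sigma(x)\big\|_\infty\Big)_+.$$
Since $B/4<(B\log2)/2$, any given $z$ has $f(x,z)\ne0$ for at most one value of the secret.

**Good log loss reveals the secret.** Let $e_j=\ell^q_j-(B\log2)\sigma_j(x)$ on real text. Given its context, block $j$ is uniform on $2^{B\sigma_j(x)}$ strings. Hence $\mathbb E\,e^{-e_j}\le1$, so the negative part of $e_j$ has expectation at most $1$.

The bound on $\mathcal L(q)$ gives $\sum_j\mathbb E\,e_j\le T^{1/4}+1+kd$. For large $T$, it follows that
$$\sum_j\mathbb E|e_j|\le T^{1/4}+1+kd+2k\le B/16.$$
Thus $\mathbb E_{\mathcal D}f\ge3/4$, and a successful model has $\mathbb E_{\mathcal D(q)}f\ge1/2$. Averaged over the training randomness, $\mathbb E_{\mathcal D(q)}f$ is at least $1/4$.

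**Generation cannot find the secret.** Choose the secrets independently and uniformly. A fresh prompt was sampled or queried during training with probability at most $Q2^{-T}\le Q/K^k$. Otherwise its secret is independent of the training transcript and of all other secrets.

Fix these and the sampling randomness, and generate a response while answering zero to every query at this prompt. The queries and the final loss profile point to at most $Q+1$ secrets. For every other secret, the true execution is the same and ends with $f=0$. Hence $1/4\le(2Q+1)/K^k\le3Q/K^k$. ∎

## 7 Related work

**Loss prediction.** Our starting point is [GGK+25], which studies binary classifiers. We take three ideas from it: the model's own estimate as a baseline, the conversion of a better loss prediction into a multicalibration witness, and blind spots. Their witness is built from the difference between two loss predictors, as is our function $g_{F_s}-v_{F_s,s}$. Normalization is trivial with two labels, so the computational question studied here does not arise there.

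**Entropy calibration.** The closest results are those of [BCK+20] and [CVL25], described in the introduction. Ahmed and Singh [AS26] calibrate a finite-lookahead entropy. A recent preprint [Eff26] approaches the comparison of expected entropy and cross-entropy through rejection sampling. We claim no priority for matching means in polynomial time. Our contribution concerns laws of losses: in total, within groups, jointly across blocks, and at each position.

**Indistinguishability.** Our tests are a form of outcome indistinguishability [DKR+21, DKR+22], and [FP26] gives online algorithms for related guarantees. Distinguishers are used to improve sequence models in [AGK22, CV25]. The latter work treats windows that follow a real prefix, with a running time exponential in the window length. Those tests can read the tokens. Ours read the model's own losses, which is what makes filler possible. Passing tests without knowing the truth, and the cost of doing so, are themes of [San03, FV09].

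**Techniques.** The potential in Lemma 4.4 is the variational objective of [NWJ10]. Playing a no-regret learner against best responses is standard in multicalibration [HJZ23], and our use of duality with bounded weights is related to the dense model theorem [RTTV08]. Claim 3.2 is the reduction from sampling to counting [JVV86]. The nested rollouts follow sparse sampling [KMN02]. The mark in Section 5 is a simple form of the watermark in [KGW+23].

## A Proof of Lemma 3.5

**One block.** Let $\varphi:[0,\infty)\to[-1,1]$ be $\lambda$-Lipschitz, and suppose we can evaluate it within $\kappa\le1/2$. We wish to maximize
$$J_\varphi(\mu)=\sum_y\mu(y)\,\varphi(-\log\mu(y))$$
over distributions $\mu$ on $N$ strings. This objective is invariant under permutations of the strings. By Claim 3.4, it is $2\lambda$-Lipschitz in the $\ell_1$ norm.

Fix a small $\sigma>0$, and put $B=1+\lceil\log_{1+\sigma}(N/\sigma)\rceil$ and $K=\lceil B/\sigma\rceil$. A *piece* is a set of $\nu$ strings that share mass $\beta$ equally. We require that $\nu\le N$ has the form $\lceil(1+\sigma)^i\rceil$ for an integer $i\ge0$, and that $\beta\in\{1/K,2/K,\dots,1\}$.

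Every $\mu$ is within $\ell_1$ distance $7\sigma$ of a distribution made of disjoint pieces. To see this, make the following changes.

1. Delete entries below $\sigma/N$. This costs at most $\sigma$.
2. Sort the other entries into at most $B$ classes, with ratios at most $1+\sigma$ inside a class, and equalize each class. This costs at most $\sigma$.
3. Shrink each class to the largest permitted size that fits, keeping its mass. Sizes fall by a factor of at most $1+\sigma$, so this costs at most $2\sigma$.
4. Round each mass down to a multiple of $1/K$. This costs at most $\sigma$.
5. Give the missing mass to one class. This costs at most $2\sigma$.

A piece contributes $\beta\,\varphi(\log(\nu/\beta))$ to the objective. Round the evaluations of $\varphi$ to multiples of $\sigma$. Total masses are then multiples of $1/K$ in $[0,1]$, and total values are multiples of $\sigma/K$ in $[-2,2]$.

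For each pair of a total mass and a total value, compute the least number of strings that attains it, by recursion on the last piece added. Select the largest value that is attainable with mass $1$ and at most $N$ strings. This takes time $\mathrm{poly}(\log N,1/\sigma)$. It estimates $\sup J_\varphi$ within $\kappa+O(\lambda\sigma)$, and gives a distribution within $2\kappa+O(\lambda\sigma)$ of optimal.

Lay out its pieces as consecutive lexicographic intervals, and mix with weight $\sigma$ of the uniform distribution. The value changes by $O(\lambda\sigma)$. Prefix masses can be computed exactly, and every loss is at most $\log(N/\sigma)$.

**Several blocks.** Put $F_k=F$, and for $i>j$ define
$$F_{i-1}(z_j,\dots,z_{i-1})=\sup_\mu J_{F_i(z_j,\dots,z_{i-1},\,\cdot\,)}(\mu),$$
where $\mu$ ranges over distributions on block $i$. Averages and suprema preserve both the range $[-1,1]$ and the Lipschitz bound. By backward induction, no plan $(\theta,r)$ has value above $F_j(-\log\theta)$.

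Recursive use of the one-block procedure evaluates every $F_i$ within $O(k\lambda\sigma)$, in time $(n/\sigma)^{O(k)}$. Choose $-\log\theta$ to maximize the estimate of $F_j$ on a grid of spacing $\sigma$ in the permitted interval. In block $i$, let $r$ use the distribution computed for $F_i(z_j,\dots,z_{i-1},\cdot)$. Here $z_j=-\log\theta$, and the other arguments are the losses that $r$ has incurred so far.

Each choice loses $O(k\lambda\sigma)$, so the plan is within $O(k^2\lambda\sigma)$ of optimal. Take $\sigma$ to be a small constant multiple of $\tau/(k^2\lambda)$. The version without $\theta$ simply skips the grid search. ∎

## B Proofs from Section 4

### B.1 Proof of Corollary 4.2

Put $\sigma=\epsilon/(4k)$, and let $\Lambda\ge1$ be a multiple of $\sigma$ to be chosen below. For each $G\in\mathcal G$ and each grid point $u\in\{0,\sigma,\dots,\Lambda\}^k$, use the test
$$f_{G,u}(x,z)=\mathbf 1[x\in G]\prod_{j\le k}\big(1-|z_j-u_j|/\sigma\big)_+.$$
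Apply Theorem 4.1 with $\lambda=1/\sigma$ and accuracy
$$\epsilon'=\frac{\epsilon}{2k\Lambda(1+\Lambda/\sigma)^k}.$$
The theorem's bound on block losses grows only logarithmically in $\Lambda$. So some polynomially large $\Lambda$ bounds all block losses of $q$.

Let $\psi$ be 1-Lipschitz in the $\ell_1$ norm, with $\psi(0)=0$. On $[0,\Lambda]^k$ it is within $k\sigma$ of its multilinear interpolant on the grid, and the coefficients of this interpolant are at most $k\Lambda$ in absolute value. The gap of $\mathbf 1[x\in G]\,\psi(z)$ is therefore at most
$$2k\sigma+k\Lambda(1+\Lambda/\sigma)^k\epsilon'=\epsilon.$$
Kantorovich–Rubinstein duality completes the proof. ∎

### B.2 Proof of Corollary 4.3

The losses of $p$ occupy at most $1+n/\Delta$ bins. For each group, estimate the signed differences in Definition 2.3 with total error at most $\epsilon/2$. If the absolute values of the estimates sum to at most $3\epsilon/2$ in every group, return $p$.

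Otherwise the estimated signs in one group define a test with gap at least $\epsilon$. Lemma 3.3, which does not need a Lipschitz test, lowers the log loss by $\epsilon^2/4$. Put
$$\beta=\min\Big\{\Delta,\ \frac{\epsilon^2}{4},\ \frac{\epsilon\delta}{8|\mathcal G|}\Big\}.$$
Apply Corollary 4.2 to the improved model with $k=1$ and accuracy $\beta^2$, and call the result $q_1$. Allow these stages a total failure probability of $\delta/2$.

It remains to deal with losses near the edges of bins. Draw $u\in[0,\beta]$ and $y^\circ\in\Sigma^T$ uniformly, and output
$$q(y\mid x)=e^{-u}q_1(y\mid x)+(1-e^{-u})\,\mathbf 1[y=y^\circ].$$
Its prefix masses are computed from those of $q_1$. Also $\mathcal L(q)\le\mathcal L(q_1)+\beta\le\mathcal L(p)$. The loss of every response other than $y^\circ$ is shifted by exactly $u$.

Fix a group $G$. Conditional on $G$, couple a real example with an example generated by $q_1$ so that their losses $z,z'$ under $q_1$ satisfy $\Pr[G]\cdot\mathbb E|z-z'|\le\beta^2$. Three events can separate their bins under $q$:

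1. The values $z+u$ and $z'+u$ lie in different bins. Since $\beta\le\Delta$, this has probability at most $|z-z'|/\beta$ over $u$.
2. One of the two responses equals $y^\circ$. This has probability at most $2V^{-T}$.
3. The sample from $q$ uses the second mixture component. This has probability at most $\beta$.

Hence
$$\mathbb E_{u,y^\circ}\,\mathsf{GCE}_\Delta(q,G)\le2\beta+2V^{-T}\le\frac{\epsilon\delta}{2|\mathcal G|}.$$
By Markov's inequality and a union bound, every group has error at most $\epsilon$, except with probability $\delta/2$. ∎
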